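\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prob}[lemma]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ent}{Ent}
\numberwithin{equation}{section}

\begin{document}
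\title[Complete Brascamp--Lieb inequalities and entropy decay]{Complete Brascamp--Lieb inequalities and exact entropy decay for subgroup averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every entropic Brascamp--Lieb inequality for homomorphisms of a finite group holds with quantum side information, with the same optimal constant. For a compact connected Lie group, we compute the optimal complete entropy factorization constant of any finite family of closed subgroups averaged over conjugation. When the average is taken over a finite design and this constant is positive, the associated Markov semigroup has equal scalar and complete modified logarithmic Sobolev constants, given by a minimum of dimension ratios. This covers all ergodic semigroups generated by averages over finitely many subtori of a torus, and the method also gives the exact constants of Kac's walk and of random Pauli rotations. As a further consequence, the optimal Brascamp--Lieb inequalities with quantum memory for Pauli subalgebras are attained by stabilizer states.
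\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
Entropy inequalities for classical random variables are often needed in the presence of a quantum system correlated with them. Whether the optimal constants survive is a delicate matter. Beigi and Gohari \cite{BG} showed that conditioning on a quantum system is strictly richer than conditioning on a random variable, and Hirche and Reeb \cite{HR} showed that the classical bounds on information combining can fail. In related optimization problems, no finite dimensional auxiliary system is optimal \cite{AS,WCD}. In this work we identify a large family of inequalities, those defined by subgroups, for which the optimal constant with a quantum reference system can be computed and is the classical one.

Our motivation comes from Markov semigroups. Let $T_t=e^{-tL}$ be a symmetric quantum Markov semigroup on a finite von Neumann algebra $(\M,\tau)$, and let $E$ be the conditional expectation onto its fixed points. The \emph{modified logarithmic Sobolev} (MLSI) constant $\al_1(L)$ is the largest $\al$ such that
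\begin{equation}\label{eq:MLSI}
2\al\, D(\rho\|E\rho)\le \tau\big(L(\rho)\ln\rho\big) \tag{MLSI}
\end{equation}
for all sufficiently regular densities $\rho$, where $D$ is the relative entropy. The \emph{complete} constant (CMLSI constant) of \cite{GJL} is
\[\al_c(L)=\inf_\Q\al_1(L\ten\id_\Q),\]
with the infimum over finite von Neumann algebras $\Q$. It is positive in finite dimensions \cite{GR}. Gao, Junge, LaRacuente and Li \cite{GJLL} proved that $\al_c\ge1/(2t_{cb})$, where $t_{cb}$ is the mixing time in completely positive order. They asked whether
\begin{equation}\label{eq:question}
\al_c(L)=\al_1(L)
\end{equation}
for every classical symmetric Markov semigroup \cite[Section 6]{GJLL}. Estimates through mixing times or subalgebra indices, including the recent ones of \cite{GG}, lose at least a constant factor and cannot decide \eqref{eq:question}.

We prove \eqref{eq:question}, with an explicit common value, for a class of semigroups generated by subgroup averages on compact connected Lie groups. For these semigroups $t_{cb}=\infty$, and the constant can be much smaller than the spectral gap. We do not settle \eqref{eq:question} for general semigroups.

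\subsection{Brascamp--Lieb inequalities with quantum side information}
An entropic Brascamp--Lieb inequality bounds the entropy of a random variable by a weighted sum of the entropies of its images \cite{CC}. For homomorphisms of finite groups, the optimal classical constant is attained by the uniform distribution on a subgroup; see Christ, Demmel, Knight, Scanlon and Yelick \cite{CDKSY} and Bennett and Jeong \cite{BJ}. We write $H(X|R)$ for the conditional von Neumann entropy.

\begin{theorem}\label{thm:BL}
Let $G$ be a finite group, let $\varphi_j:G\to G_j$ be homomorphisms and let $c_j\ge0$, $1\le j\le J$. Put
\[b=\max_{K}\Big(\ln|K|-\sum_jc_j\ln|\varphi_j(K)|\Big),\]
where $K$ runs over the normal subgroups of $G$. Then for every $G$-valued random variable $X$ with quantum side information $R$,
\begin{equation}\label{eq:BL}
H(X|R)\le\sum_jc_jH(\varphi_j(X)|R)+b .
\end{equation}
Equality holds when $R$ is trivial and $X$ is uniform on a maximizing subgroup.
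\end{theorem}

The continuous variable counterpart, for bosonic systems with a quantum memory, is due to De Palma and Trevisan \cite{DT}, who use a heat flow. The general quantum duality behind such inequalities is in \cite{BSW}. We deduce Theorem \ref{thm:BL} from a structural statement about a single state. When a compact group $G$ acts on a von Neumann algebra, we write $E_H$ for the average over a closed subgroup $H$.

\begin{theorem}\label{thm:finite}
Let a finite group $G$ act on a von Neumann algebra, and let $\rho$ be a normal state. There are normal subgroups $\{e\}=K_0\subset\dots\subset K_m=G$ and a probability vector $(w_0,\dots,w_m)$ such that
\begin{equation}\label{eq:domfinite}
D(\rho\|E_N\rho)\ge\sum_{i=0}^mw_i\ln[N:N\cap K_i]
\end{equation}
for every normal subgroup $N$, with equality for $N=G$.
\end{theorem}

For the uniform distribution on $K$, with $G$ acting on itself, the left side of \eqref{eq:domfinite} equals $\ln[N:N\cap K]$. Thus every quantum state can be replaced by a random subgroup, and one replacement serves all Brascamp--Lieb inequalities at once.

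\subsection{Exact CMLSI constants on compact Lie groups}
For connected groups we can treat subgroups which are not normal, provided that they are averaged over conjugation. Let $G$ be a compact connected Lie group with Lie algebra $\g\neq0$, and write $H^g=gHg^{-1}$. We call a probability measure $\nu$ on $G$ a \textbf{design} if
\[\int(\Ad_g\ten\Ad_g)\,T\,d\nu(g)\quad\text{is $\Ad(G)$-invariant for every symmetric }T\in\g\ten\g .\]
Haar measure is a design, and finitely supported designs exist by Carath\'eodory's theorem. On a torus every probability measure is a design. Given closed subgroups $H_1,\dots,H_J$ and weights $c_j>0$, define
\begin{equation}\label{eq:kappa}
\kappa=\min_{K}\frac{\sum_jc_j\big(\dim H_j-\dim(H_j\cap K)\big)}{\dim G-\dim K},
\end{equation}
where $K\ne G$ runs over the closed connected normal subgroups.

\begin{theorem}\label{thm:Lie}
Let $G$, $H_j$, $c_j$ and $\kappa$ be as above, and let $\nu$ be a design.
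\begin{enumerate}
\item[i)] For every continuous trace preserving action of $G$ on a finite von Neumann algebra and every bounded invertible density $\rho$,
\begin{equation}\label{eq:factor}
\kappa\, D(\rho\|E_G\rho)\le\sum_jc_j\int D(\rho\|E_{H_j^g}\rho)\,d\nu(g).
\end{equation}
The constant $\kappa$ is optimal already for scalar densities on $G$.
\item[ii)] Suppose that $\nu$ is finitely supported and $\kappa>0$. Then the generator
\[L=\sum_jc_j\int(\id-E_{H_j^g})\,d\nu(g)\]
on $L_\infty(G)$ is ergodic and satisfies
\[\al_c(L)=\al_1(L)=\frac\kappa2 .\]
\end{enumerate}
\end{theorem}

The proof has an analytic part and a combinatorial part. The analytic part is the heat flow argument of Carlen, Lieb and Loss \cite{CLL}. In the scalar case it was carried to groups such as $SO(n)$ by Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}. It is sharp when the Lie algebras of the subgroups form a tight frame. The combinatorial part reduces a general family to that situation by means of two canonical chains of normal subgroups, one attached to the state and one attached to each subgroup.

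For finite groups the same method determines $\al_c$ and $\al_1$ only up to an error term. The error vanishes for large alphabets; see Corollary \ref{cor:finiteMLSI}.

\subsection{Pauli subalgebras}
Let $q$ be a prime and let $A$ be a system of $n$ qudits of dimension $q$. Its Pauli operators $U_w$ are indexed by the symplectic space $W=\mathbb F_q^{2n}$. For a subspace $V\subset W$, let $\Pi_V$ be the trace preserving conditional expectation onto $\operatorname{span}\{U_v:v\in V\}$. For a state $\rho$ of $A$ and a reference system $R$, put
\[I_V(\rho)=D\big((\Pi_V\ten\id)\rho\,\big\|\,q^{-n}1\ten\rho_R\big).\]
Then $I_W=n\ln q-H(A|R)$. If $V$ is Lagrangian, then $I_V=n\ln q-H(X_V|R)$, where $X_V$ is the outcome of the corresponding stabilizer measurement.

\begin{cor}\label{cor:Pauli}
For subspaces $V_1,\dots,V_J\subset W$ and weights $c_j\ge0$,
\[\sup_{R,\rho}\Big(\sum_jc_jI_{V_j}(\rho)-I_W(\rho)\Big)=\ln q\cdot\max_{S\subset W}\Big(\sum_jc_j\dim(S\cap V_j)-\dim S\Big),\]
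where $S$ runs over the subspaces of $W$. The supremum is attained by a mixed stabilizer state with $R$ a copy of $A$.
\end{cor}

Two complementary Lagrangians with unit weights give the uncertainty relation with quantum memory of \cite{BCCRR} for conjugate bases. The corollary gives the optimal relation of this form for every family of stabilizer measurements and subsystems.

\subsection{Outline of the paper}
Section 2 constructs the canonical chain and proves Theorems \ref{thm:BL} and \ref{thm:finite}. Section 3 proves the analog of Theorem \ref{thm:finite} for Lie groups and deduces \eqref{eq:factor}. Section 4 constructs the extremal densities and completes the proof of Theorem \ref{thm:Lie}. Section 5 contains the proof of Corollary \ref{cor:Pauli} and several examples. Section 6 discusses what remains open.

\medskip
\noindent{\bf Notations.} Throughout, $\tau$ is a normal faithful tracial state and $\Ent(\rho)=\tau(\rho\ln\rho)$. A \emph{bounded state} is a density $\rho\in\M$ with bounded inverse. Haar measures have total mass one. Lie algebras are denoted by the corresponding German letters, and $H_0$ is the identity component of $H$.

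\section{Entropy and Subgroups}
\subsection{Group actions and entropies}
Let $G$ be a compact Lie group, possibly finite. Let $\beta$ be a trace preserving action of $G$ on $(\M,\tau)$ such that $g\mapsto\beta_g(x)$ is $L_2$-continuous for each $x$. For a closed subgroup $H$, the map $E_H=\int_H\beta_h\,dh$ is the conditional expectation onto the fixed point algebra $\M^H$. A reference system is included by passing to the action $\beta\ten\id$ on $\M\bar\ten\Q$. Hence a statement proved for all actions is automatically complete.

Fix a bounded state $\rho$ and define its \textbf{profile}
\[r(H)=D(\rho\|E_H\rho)=\Ent(\rho)-\Ent(E_H\rho).\]
For $H\subset H'$ we have the chain rule
\begin{equation}\label{eq:chainrule}
r(H')-r(H)=D(E_H\rho\|E_{H'}\rho).
\end{equation}
In particular $r$ is increasing and $r(\{e\})=0$. The next lemma is strong subadditivity for a commuting square, which goes back to Petz \cite{Petz}.

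\begin{lemma}\label{lem:sub}
Let $H,K$ be closed subgroups with $K$ normal. Then
\begin{equation}\label{eq:sub}
r(H)-r(H\cap K)\ge r(HK)-r(K).
\end{equation}
If $G$ is finite, then also $r(G)-r(K)\le\ln[G:K]$.
\end{lemma}
\begin{proof}
We have $E_KE_H=E_{HK}$ and $E_KE_{H\cap K}=E_K$. The data processing inequality for $E_K$ gives
\[D(E_{H\cap K}\rho\|E_H\rho)\ge D(E_K\rho\|E_{HK}\rho),\]
which is \eqref{eq:sub}. The last assertion follows from \eqref{eq:chainrule} and $E_K\rho\le[G:K]E_G\rho$.
\end{proof}

Let $K\subset K'$ be closed normal subgroups. The group $K'/K$ acts on $\M^K$. By \eqref{eq:chainrule}, the profile of $E_K\rho$ for this action is
\begin{equation}\label{eq:relative}
r_{K'/K}(H/K)=r(H)-r(K),\qquad K\subset H\subset K'.
\end{equation}
Now let $\{e\}=K_0\subset\dots\subset K_m=G$ be closed normal subgroups. A closed subgroup $H$ has the pieces
\[H_{(i)}=(H\cap K_i)K_{i-1}/K_{i-1}\subset K_i/K_{i-1}.\]
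Apply \eqref{eq:sub} to the pair $H\cap K_i$, $K_{i-1}$ and sum over $i$. The left sides telescope, and we obtain
\begin{equation}\label{eq:pieces}
r(H)\ge\sum_{i=1}^m r_{K_i/K_{i-1}}(H_{(i)}).
\end{equation}

\begin{rem}\label{rem:typeIII}
For finite $G$, the facts above hold for every normal state on an arbitrary von Neumann algebra, with Araki's relative entropy. Indeed, $\rho\le|H|E_H\rho$ shows that $r$ is finite, and \eqref{eq:chainrule} is the chain rule for conditional expectations \cite[Theorem 2]{Petz}. Besides this, only data processing was used.
\end{rem}

\subsection{The canonical chain}
We now choose the chain in \eqref{eq:pieces}. The construction is the canonical polygon of Harder and Narasimhan \cite{HN}, in the lattice form used by Grayson \cite{Gray}. For set functions it is the principal partition of a polymatroid \cite{Fuj}. We give the proof because our lattices may be infinite.

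\begin{lemma}\label{lem:HN}
Let $\cL$ be a lattice with least element $0$ and greatest element $1$. Let $d:\cL\to\mathbb R$ be strictly increasing with finitely many values, and let $r:\cL\to\mathbb R$ be bounded below. Suppose that $d(0)=r(0)=0$ and that, for all $A,B\in\cL$,
\begin{align*}
d(A\vee B)+d(A\wedge B)&=d(A)+d(B),\\
r(A\vee B)+r(A\wedge B)&\le r(A)+r(B).
\end{align*}
Then there are numbers $s_1<\dots<s_m$ and, for every $\eps>0$, a chain $0=K_0<\dots<K_m=1$ such that
\begin{align}
r(1)&=\sum_{i=1}^ms_i\big(d(K_i)-d(K_{i-1})\big),\label{eq:HN1}\\
r(A)-r(K_{i-1})&\ge s_i\big(d(A)-d(K_{i-1})\big)-\eps\qquad(A\in\cL,\ 1\le i\le m).\label{eq:HN2}
\end{align}
If $r$ takes finitely many values, one can take $\eps=0$, with equality in \eqref{eq:HN2} for $A=K_i$.
\end{lemma}
\begin{proof}
For each value $k$ of $d$, let $a_k=\inf\{r(A):d(A)=k\}$. Consider the lower convex envelope of the finitely many points $(k,a_k)$. Let its vertices lie over $0=k_0<\dots<k_m=d(1)$, and let its slopes be $s_1<\dots<s_m$. Choose $K_i$ with
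\[d(K_i)=k_i,\qquad r(K_i)\le a_{k_i}+\eps .\]
Since $d$ is strictly increasing, $K_0=0$, $K_m=1$, $a_0=0$ and $a_{k_m}=r(1)$. This gives \eqref{eq:HN1}.

Let $\ell_i$ be the affine function which agrees with the envelope on $[k_{i-1},k_i]$, and put $u_i=r-\ell_i\circ d$. Then $u_i\ge0$ on $\cL$, while $u_i(K_{i-1})\le\eps$ and $u_i(K_i)\le\eps$. This gives \eqref{eq:HN2}.

It remains to see that the $K_i$ are nested, and for this we may decrease $\eps$. The function $u_i$ is submodular and nonnegative, so $u_i(K_{i-1}\vee K_i)\le2\eps$. Since the envelope has a vertex over $k_i$, there is $c>0$, independent of $\eps$, such that $u_i(A)\ge c$ whenever $d(A)>k_i$. For $2\eps<c$ we conclude that $d(K_{i-1}\vee K_i)\le d(K_i)$, that is, $K_{i-1}\le K_i$. If $r$ takes finitely many values, the infima are attained and the argument works with $\eps=0$.
\end{proof}

\subsection{Finite groups}
\begin{proof}[Proof of Theorem \ref{thm:finite}]
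Let $\cL$ be the lattice of normal subgroups, let $d(K)=\ln|K|$, and let $r$ be the profile of $\rho$. By Lemma \ref{lem:sub} and Remark \ref{rem:typeIII}, we can apply Lemma \ref{lem:HN} with $\eps=0$. We have $s_1\ge0$ because $r\ge0$, and $s_m\le1$ by the last assertion of Lemma \ref{lem:sub}. Put $s_0=0$, $s_{m+1}=1$ and
\[w_i=s_{i+1}-s_i,\qquad 0\le i\le m .\]
This is a probability vector. If $N$ is normal, so is $(N\cap K_i)K_{i-1}$. Hence \eqref{eq:pieces}, \eqref{eq:HN2} and summation by parts give
\[r(N)\ge\sum_{i=1}^ms_i\ln[N\cap K_i:N\cap K_{i-1}]=\sum_{i=0}^mw_i\ln[N:N\cap K_i].\]
For $N=G$ this is an equality by \eqref{eq:HN1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BL}]
Let $G$ act by right translation on the register $X$, and let $\rho$ be the joint state of $X$ and $R$. If $\varphi$ is a homomorphism with kernel $N$, then
\[r(N)=\ln|N|+H(\varphi(X)|R)-H(X|R).\]
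For the trivial homomorphism, the equality case of Theorem \ref{thm:finite} gives
\begin{equation}\label{eq:sim1}
H(X|R)=\sum_iw_i\ln|K_i| .
\end{equation}
For general $\varphi$, the inequality \eqref{eq:domfinite} then gives
\begin{equation}\label{eq:sim2}
H(\varphi(X)|R)\ge\sum_iw_i\big(\ln|K_i|-\ln|N\cap K_i|\big)=\sum_iw_i\ln|\varphi(K_i)| .
\end{equation}
Since $w$ is a probability vector, \eqref{eq:BL} follows. If $X$ is uniform on $K$, then $\varphi_j(X)$ is uniform on $\varphi_j(K)$. This proves the statement about equality.
\end{proof}

\section{Compact Lie Groups}
In this section $G$ is a compact connected Lie group, $\nu$ is a design, and $r$ is the profile of a bounded state. We put
\[\bar r(H)=\int r(H^g)\,d\nu(g).\]
Let $\cL(G)$ be the lattice of closed connected normal subgroups, with $A\vee B=AB$ and $A\wedge B=(A\cap B)_0$. Dimension is modular and strictly increasing on $\cL(G)$. The profile is submodular on $\cL(G)$, by Lemma \ref{lem:sub} and monotonicity.

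Our hypotheses pass to subquotients $Q=K'/K$ with $K\subset K'$ in $\cL(G)$. Every ideal of $\g$ has a complementary ideal, so $\mathfrak q$ is identified with a direct summand of $\g$. This has two consequences. First, the elements of $\cL(Q)$ are exactly the groups $N/K$ with $N\in\cL(G)$ and $K\subset N\subset K'$. Second, conjugation by $g\in G$ induces an inner automorphism of $Q$, and the image of $\nu$ is a design for $Q$. Here we use that only the image of a design in the adjoint group matters. Note also that $(H^g)_{(i)}=(H_{(i)})^g$. We may therefore average \eqref{eq:pieces} over $\nu$ and get, for every chain in $\cL(G)$,
\begin{equation}\label{eq:piecesbar}
\bar r(H)\ge\sum_{i=1}^m\bar r_{K_i/K_{i-1}}(H_{(i)}).
\end{equation}

\subsection{The heat flow}
The following is the noncommutative form of the argument in \cite{CLL,BCLM}.

\begin{lemma}\label{lem:heat}
Fix an $\Ad$-invariant inner product on $\g$, and let $P_\h$ be the orthogonal projection onto $\h$. If $H$ is a random closed subgroup with $\mathbb E\,P_\h\ge\theta\,1$, then $\mathbb E\,r(H)\ge\theta\,r(G)$.
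\end{lemma}
\begin{proof}
Let $p_t$ be the heat kernel on $G$ and put $\rho_t=\int p_t(g)\beta_g(\rho)\,dg$. Since $p_t$ is central, this smoothing commutes with every $E_H$. For $t>0$ the map $g\mapsto\beta_g(\rho_t)$ is norm smooth. Write $\delta_X=\frac{d}{ds}\beta_{\exp sX}|_{s=0}$ for the derivation associated with $X\in\g$. Then $\partial_t\rho_t=\sum_a\delta_{X_a}^2\rho_t$ for an orthonormal basis $(X_a)$ of $\g$.

For a smooth bounded state $\sigma$, let $\Gamma_\sigma$ be the positive operator on $\g$ with quadratic form
\[\langle X,\Gamma_\sigma X\rangle=\int_0^\infty\tau\big(\delta_X(\sigma)(\sigma+s)^{-1}\delta_X(\sigma)(\sigma+s)^{-1}\big)\,ds .\]
The right side is the Bogoliubov--Kubo--Mori metric of $\delta_X(\sigma)$ at $\sigma$. By the joint convexity of this metric \cite{Lieb}, the map $\sigma\mapsto\Gamma_\sigma$ is convex. It is also covariant: $\Gamma_{\beta_g\sigma}=\Ad_g\Gamma_\sigma\Ad_g^{-1}$. Since $\tau\circ\delta_X=0$, integration by parts gives
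\[-\frac{d}{dt}\Ent(\rho_t)=\sum_a\tau\big(\delta_{X_a}(\rho_t)\,\delta_{X_a}(\ln\rho_t)\big)=\tr\Gamma_{\rho_t}.\]
The states $\rho_t$ are uniformly bounded above and below. They converge in $L_2$ to $\rho$ as $t\to0$, and to $E_G\rho$ as $t\to\infty$. Applying the same facts to $E_H\rho$, we find
\begin{equation}\label{eq:debruijn}
r(H)=\int_0^\infty\big(\tr\Gamma_{\rho_t}-\tr\Gamma_{E_H\rho_t}\big)\,dt,\qquad r(G)=\int_0^\infty\tr\Gamma_{\rho_t}\,dt .
\end{equation}
The operator $\Gamma_{E_H\rho_t}$ vanishes on $\h$, and $1-P_\h$ commutes with $\Ad(H)$. Convexity and covariance therefore give
\[\tr\Gamma_{E_H\rho_t}=\tr\big((1-P_\h)\Gamma_{E_H\rho_t}\big)\le\tr\big((1-P_\h)\Gamma_{\rho_t}\big).\]
Thus $r(H)\ge\int_0^\infty\tr(P_\h\Gamma_{\rho_t})\,dt$. Take the expectation and compare with \eqref{eq:debruijn}.
\end{proof}

\subsection{Semistable subgroups}
We call a closed subgroup $H$ \textbf{semistable} if
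\[\dim(H\cap N)\le\theta\dim N\quad\text{for all }N\in\cL(G),\qquad\text{where }\theta=\frac{\dim H}{\dim G}.\]
For such a subgroup we can find an invariant metric in which its conjugates almost form a tight frame. The compactness argument in the second step below follows Bennett, Carbery, Christ and Tao \cite{BCCT}.

\begin{lemma}\label{lem:semistable}
If $H$ is semistable, then $\bar r(H)\ge\theta\,r(G)$.
\end{lemma}
\begin{proof}
\emph{Step 1. We have $\dim(\h\cap\fa)\le\theta\dim\fa$ for every ideal $\fa\subset\g$.} This needs an argument because $\fa$ need not come from a closed subgroup. Write $\fa=\fs\oplus\fb$, where $\fs$ is a semisimple ideal and $\fb$ is a subspace of the center $\fz$. Let $\fc$ be the projection of $\h\cap(\fs\oplus\fz)$ to $\fz$. Then
\[\dim\big(\h\cap(\fs\oplus\fb)\big)=\dim(\h\cap\fs)+\dim(\fb\cap\fc).\]
As $0\le\theta\le1$, the quantity $\dim(\fb\cap\fc)-\theta\dim\fb$ is largest for $\fb=\fc$. It therefore suffices to treat $\fa=\fs\oplus\fc$. Let $S$ and $Z$ be the closed connected subgroups with Lie algebras $\fs$ and $\fz$. Then $\fs\oplus\fc$ is the Lie algebra of $\big((H\cap SZ)S\big)_0\in\cL(G)$, so semistability applies.

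\emph{Step 2. A determinant bound.} Fix an invariant inner product on $\g$. Let $\mathcal B$ be the set of positive definite operators on $\g$ which commute with $\Ad(G)$. For $B\in\mathcal B$, let $B_\h$ be its compression to $\h$ and put
\[F(B)=\ln\det B_\h-\theta\ln\det B .\]
We claim that $F$ is bounded below.

Let $\lambda_1<\dots<\lambda_l$ be the eigenvalues of $B$. The eigenspaces $\fa_1,\dots,\fa_l$ are orthogonal ideals. Write $\fa_{\le i}=\fa_1+\dots+\fa_i$. By the Cauchy--Binet formula,
\[\det B_\h=\sum_{\mathbf m}v_{\mathbf m}\,\lambda_1^{m_1}\cdots\lambda_l^{m_l}.\]
Here $\sum_im_i=\dim\h$, and $v_{\mathbf m}$ is the squared norm of the component of the unit volume element of $\h$ in $\bigotimes_i\Lambda^{m_i}\fa_i$. Call $\mathbf m$ admissible if
\[m_1+\dots+m_i\le\theta\dim\fa_{\le i}\qquad\text{for all }i .\]
For admissible $\mathbf m$, summation by parts gives $\prod_i\lambda_i^{m_i}\ge(\det B)^\theta$.

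The particular choice $m_i=\dim(\h\cap\fa_{\le i})-\dim(\h\cap\fa_{\le i-1})$ is admissible by Step 1. It has $v_{\mathbf m}>0$, as one sees by taking a basis of $\h$ adapted to the filtration $\h\cap\fa_{\le i}$. The ordered decompositions of $\g$ into orthogonal ideals of prescribed dimensions form a compact set. On this set, the sum of $v_{\mathbf m}$ over admissible $\mathbf m$ is continuous and positive. There are finitely many choices of dimensions, so the sum is at least some $c>0$ independent of $B$. Hence $F\ge\ln c$.

\emph{Step 3. Choice of the metric.} Let $\eta>0$. By Step 2, the function
\[F(B)+\eta\ln\big(\tr B+\tr B^{-1}\big)\]
attains its minimum at some $B\in\mathcal B$. Let $P$ be the orthogonal projection onto $B^{1/2}\h$, and put $\bar P=\int\Ad_gP\Ad_g^{-1}d\nu(g)$. Since $\nu$ is a design, $\bar P$ commutes with $\Ad(G)$.

Let $Y$ be a symmetric operator commuting with $\Ad(G)$, and vary $B$ along the curve $B^{1/2}e^{tY}B^{1/2}$. At $t=0$, the derivative of $F$ is
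\[\tr\big((P-\theta)Y\big)=\tr\big((\bar P-\theta)Y\big),\]
while the derivative of the second term has modulus at most $\eta\|Y\|$. Taking $Y=\operatorname{sign}(\bar P-\theta)$ shows that $\bar P\ge(\theta-\eta)1$.

The map $B^{1/2}$ is an equivariant isometry from $\g$ with the invariant inner product $\langle\cdot,B\,\cdot\rangle$ to $\g$ with the original one. In the former inner product we thus have $\int P_{\Ad_g\h}\,d\nu(g)\ge(\theta-\eta)1$. Lemma \ref{lem:heat} gives $\bar r(H)\ge(\theta-\eta)r(G)$. Let $\eta\to0$.
\end{proof}

\subsection{Arbitrary closed subgroups}
We first use the canonical chain of a subgroup. It shows that a linear lower bound for the profile extends from normal subgroups to all subgroups.

\begin{lemma}\label{lem:extend}
Let $s,\eps\ge0$, and suppose that $r(N)\ge s\dim N-\eps$ for all $N\in\cL(G)$. Then $\bar r(H)\ge s\dim H-\eps$ for every closed subgroup $H$.
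\end{lemma}
\begin{proof}
The function $N\mapsto-\dim(\h\cap\mathfrak n)$ is submodular on $\cL(G)$ and takes finitely many values. Apply Lemma \ref{lem:HN} to it, with $d=\dim$. We get a chain $N_0\subset\dots\subset N_l$ and numbers $1\ge\theta_1>\dots>\theta_l\ge0$ such that
\[\dim(H\cap N)-\dim(H\cap N_{i-1})\le\theta_i\,(\dim N-\dim N_{i-1})\]
for all $N\in\cL(G)$, with equality for $N=N_i$. When $N_{i-1}\subset N\subset N_i$, the left side is the dimension of $H_{(i)}\cap(N/N_{i-1})$. Hence $H_{(i)}$ is semistable in $N_i/N_{i-1}$, with dimension ratio $\theta_i$.

Put $\theta_{l+1}=0$. By \eqref{eq:piecesbar} and Lemma \ref{lem:semistable},
\begin{align*}
\bar r(H)&\ge\sum_{i=1}^l\theta_i\big(r(N_i)-r(N_{i-1})\big)=\sum_{i=1}^l(\theta_i-\theta_{i+1})\,r(N_i)\\
&\ge s\sum_{i=1}^l(\theta_i-\theta_{i+1})\dim N_i-\theta_1\eps .
\end{align*}
The last sum equals $\sum_i\theta_i(\dim N_i-\dim N_{i-1})=\dim H$.
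\end{proof}

Next we use the canonical chain of the state. This gives the analog of Theorem \ref{thm:finite}.

\begin{theorem}\label{thm:domLie}
Let $G$ be a compact connected Lie group, $\nu$ a design and $\rho$ a bounded state. For every $\eps>0$ there are a chain $\{e\}=K_0\subsetneq\dots\subsetneq K_m=G$ in $\cL(G)$ and weights $w_0,\dots,w_{m-1}\ge0$ such that
\[r(G)=\sum_{i<m}w_i(\dim G-\dim K_i)\]
and, for every closed subgroup $H$,
\[\bar r(H)\ge\sum_{i<m}w_i\big(\dim H-\dim(H\cap K_i)\big)-\eps .\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:HN} to $r$ and $d=\dim$ on $\cL(G)$, with error $\eps'=\eps/\dim G$. Since $r\ge0$, we have $s_1\ge0$. Put $s_0=0$ and $w_i=s_{i+1}-s_i$. The formula for $r(G)$ is \eqref{eq:HN1}.

By \eqref{eq:relative} and \eqref{eq:HN2}, the profile $r_{K_i/K_{i-1}}$ satisfies the hypothesis of Lemma \ref{lem:extend}, with slope $s_i$ and error $\eps'$. Hence \eqref{eq:piecesbar} gives
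\[\bar r(H)\ge\sum_{i=1}^ms_i\big(\dim(H\cap K_i)-\dim(H\cap K_{i-1})\big)-m\eps' .\]
Sum by parts and use $m\le\dim G$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:factor}]
By Theorem \ref{thm:domLie} and the definition of $\kappa$,
\[\sum_jc_j\bar r(H_j)\ge\kappa\sum_{i<m}w_i(\dim G-\dim K_i)-\eps\sum_jc_j=\kappa\,r(G)-\eps\sum_jc_j .\]
Let $\eps\to0$.
\end{proof}

\section{Complete Modified Log-Sobolev Constants}
\subsection{Entropy production}
Let $G$ act on $L_\infty(G)$ by right translation. Consider an ergodic generator of the form
\[L=\sum_{j=1}^Jc_j(\id-E_j),\qquad E_j=E_{H_j},\qquad c_j>0,\qquad C=\sum_jc_j .\]
For a bounded state $\rho$, with or without a reference system,
\begin{equation}\label{eq:production}
\tau\big(L(\rho)\ln\rho\big)=\sum_jc_j\big(D(\rho\|E_j\rho)+D(E_j\rho\|\rho)\big).
\end{equation}
Discarding the second relative entropy turns a complete factorization inequality with constant $\kappa$ into $2\al_c(L)\ge\kappa$. The discarded term is typically infinite for indicator functions. The next lemma shows that a resolvent smoothing makes it negligible compared with a large entropy.

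\begin{lemma}\label{lem:resolvent}
Let $f\in L_\infty(G)$ be a probability density with $\Lambda=\Ent(f)>2$. Then
\[2\al_1(L)\le\frac{\sum_jc_jD(f\|E_jf)+C+C\ln(J\Lambda)}{\Lambda-2}.\]
\end{lemma}
\begin{proof}
Let $\Phi=C^{-1}\sum_jc_jE_j$ and $\eps=1/\Lambda$. Define
\[\rho=(1-\eps)\sum_{k\ge0}\eps^k\Phi^kf=(1-\eps)f+\eps\,\Phi\rho .\]
Then $E_j\rho\le\frac{C}{c_j}\Phi\rho\le\frac{C\Lambda}{c_j}\rho$. Consequently
\[\sum_jc_jD(E_j\rho\|\rho)\le\sum_jc_j\ln\frac{C\Lambda}{c_j}\le C\ln(J\Lambda).\]
By joint convexity and data processing,
\[D(\rho\|E_j\rho)\le(1-\eps)D(f\|E_jf)+\eps\Ent(\Phi\rho)\le D(f\|E_jf)+1 .\]
Mixing two densities lowers their average entropy by at most $\ln2$, so
\[\Ent(\rho)\ge(1-\eps)\Lambda-\ln2\ge\Lambda-2 .\]
It remains to insert these three estimates in \eqref{eq:MLSI} and \eqref{eq:production}. If $\rho$ is not bounded below, apply \eqref{eq:MLSI} to $(\rho+\eta)/(1+\eta)$. This density satisfies the same pointwise bound for $E_j$, and the other two quantities are continuous as $\eta\to0$.
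\end{proof}

\subsection{Extremal densities}
\begin{lemma}\label{lem:tube}
Let $G$ be a compact connected Lie group and let $K\in\cL(G)$, $K\ne G$. There are densities $f_\delta\in L_\infty(G)$ such that, as $\delta\to0$,
\[\Ent(f_\delta)=(\dim G-\dim K)\ln\tfrac1\delta+O(1),\]
and, for each closed subgroup $H$ and uniformly in $g\in G$,
\[D(f_\delta\|E_{H^g}f_\delta)\le\big(\dim H-\dim(H\cap K)\big)\ln\tfrac1\delta+O(1).\]
\end{lemma}
\begin{proof}
By passing to $G/K$ we may assume that $K=\{e\}$. Let $B$ be the open ball of radius $\delta$ about $e$ for a bi-invariant metric, and put $f_\delta=1_B/|B|$. The first estimate is clear. The density $E_Hf_\delta$ vanishes outside $BH$, so $\Ent(E_Hf_\delta)\ge-\ln|BH|$. Hence
\[D(f_\delta\|E_Hf_\delta)\le\ln\big(|BH|/|B|\big).\]
The set $BH$ is the $\delta$-neighborhood of a compact submanifold, so its measure is $O(\delta^{\dim G-\dim H})$. This measure does not change when $H$ is conjugated.
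\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lie}]
Inequality \eqref{eq:factor} was proved in Section 3. Let $K$ attain the minimum in \eqref{eq:kappa}, and let $f_\delta$ be given by Lemma \ref{lem:tube}. Both sides of \eqref{eq:factor} are continuous under $f\mapsto(f+\eta)/(1+\eta)$ as $\eta\to0$, so we may test the inequality on $f_\delta$. Letting $\delta\to0$ shows that $\kappa$ is optimal. This proves i).

Now let $\nu$ be finitely supported and $\kappa>0$. Apply i) to the action on $L_\infty(G)\bar\ten\Q$ and use \eqref{eq:production}. We get
\[\kappa\,D(\rho\|E_G\rho)\le\tau\big((L\ten\id)(\rho)\ln\rho\big)\]
for all bounded states. Thus $L$ is ergodic and $2\al_c(L)\ge\kappa$. On the other hand, $L$ involves only finitely many subgroups. Lemma \ref{lem:resolvent} applied to $f_\delta$ gives $2\al_1(L)\le\kappa$ in the limit $\delta\to0$. Since $\al_c\le\al_1$, the proof is complete.
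\end{proof}

For finite groups the available entropy is bounded, and an error term remains.

\begin{cor}\label{cor:finiteMLSI}
Let $N_1,\dots,N_J$ be normal subgroups which generate a finite group $G$, and let $L=\sum_jc_j(\id-E_{N_j})$ with $c_j>0$ and $C=\sum_jc_j$. Put
\[\kappa=\min_{K}\frac{\sum_jc_j\ln[N_j:N_j\cap K]}{\ln[G:K]},\]
where $K$ runs over the proper normal subgroups. Then $2\al_c(L)\ge\kappa$. If $\Lambda=\ln[G:K]>2$ for a minimizing $K$, then
\[\kappa\le2\al_c(L)\le2\al_1(L)\le\kappa+C\,\frac{3+\ln(J\Lambda)}{\Lambda-2}.\]
\end{cor}
\begin{proof}
The lower bound follows from Theorem \ref{thm:finite} and \eqref{eq:production}. For the upper bound, apply Lemma \ref{lem:resolvent} to the normalized indicator of $K$ and use $\kappa\le C$.
\end{proof}

For $G=\mathbb F_q^n$ with $q$ prime we have $\Lambda\ge\ln q$. So for fixed $J$ and $C$ the error tends to zero as $q\to\infty$, uniformly in $n$.

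\section{Applications and Examples}
\subsection{Entropy contraction coefficients}
In the situation of Theorem \ref{thm:Lie} ii), suppose that $\sum_jc_j=1$. Then $\Phi=\id-L$ is a Markov map, and its entropy contraction coefficient can also be computed exactly.

\begin{cor}
For every finite von Neumann algebra $\Q$,
\[\sup_\rho\frac{D\big((\Phi\ten\id)\rho\,\|\,E_G\rho\big)}{D(\rho\|E_G\rho)}=1-\kappa,\]
where $\rho\neq E_G\rho$ runs over the bounded states of $L_\infty(G)\bar\ten\Q$.
\end{cor}
\begin{proof}
Write $\Phi=\sum_{k=1}^{J'}p_kE_k$ as a finite convex combination of subgroup averages. Then
\[\sum_kp_k\Ent(E_k\rho)-\ln J'\le\Ent\big((\Phi\ten\id)\rho\big)\le\sum_kp_k\Ent(E_k\rho).\]
The right inequality and \eqref{eq:factor} give the upper bound. The left inequality, tested on $f_\delta\ten1$ as before, gives the lower bound.
\end{proof}

\subsection{Replacing quantum side information by classical}
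The proof of Theorem \ref{thm:BL} produces an explicit classical substitute for $R$.

\begin{cor}
Let $X$ be uniform on a finite group, with quantum side information $R$. There is a classical random variable $U$, jointly distributed with $X$, such that $I(X;U)=I(X;R)$ and
\[H(\varphi(X)|U)\le H(\varphi(X)|R)\qquad\text{for every homomorphism }\varphi .\]
\end{cor}
\begin{proof}
Draw an index $i$ with distribution $w$, independently of $X$, and put $U=(i,XK_i)$. Then $H(\varphi(X)|U)=\sum_iw_i\ln|\varphi(K_i)|$. Compare with \eqref{eq:sim1} and \eqref{eq:sim2}.
\end{proof}

In particular, if the components of a source are homomorphic images of a uniform group element, a quantum auxiliary system does not enlarge its Gray--Wyner region. For general sources this question is discussed in \cite{BG}.

\subsection{Pauli subalgebras}
\begin{proof}[Proof of Corollary \ref{cor:Pauli}]
The additive group $W$ acts by conjugation with the Pauli operators, and $\Pi_V=E_{V^\perp}$, where $\perp$ is the symplectic complement. By \eqref{eq:chainrule}, $I_V=r(W)-r(V^\perp)$. Apply Theorem \ref{thm:finite} and put $S_i=K_i^\perp$. Since $(K_i+V^\perp)^\perp=S_i\cap V$, we obtain
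\begin{equation}\label{eq:Paulidom}
I_V(\rho)\le\ln q\sum_iw_i\dim(S_i\cap V),\qquad\text{with equality for }V=W .
\end{equation}
This bounds the supremum from above.

For the converse, let $\Omega$ be the standard maximally entangled state of $A$ and a copy of $A$, and put $\rho_S=(\Pi_S\ten\id)\Omega$. This is the uniform mixture of $|S^\perp|$ orthogonal Bell states, so $I_W(\rho_S)=\dim S\cdot\ln q$. Since $\Pi_V\Pi_S=\Pi_{V\cap S}$, it follows that $I_V(\rho_S)=\dim(S\cap V)\ln q$ for all $V$.
\end{proof}

We can also bound the effect of the reference system on the factorization constant.

\begin{prop}
Let $\kappa_c$ be the largest constant such that
\[\kappa_c\,D\big(\rho\|(\Pi_0\ten\id)\rho\big)\le\sum_jc_jD\big(\rho\|(\Pi_{V_j}\ten\id)\rho\big)\]
for all reference systems, and let $\kappa_1$ be the largest such constant without a reference system. Then
\[\kappa_c=\min_{S\ne0}\frac{\sum_jc_j\big(\dim S-\dim(S\cap V_j)\big)}{\dim S},\qquad\kappa_c\le\kappa_1\le2\kappa_c .\]
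\end{prop}
\begin{proof}
We have $D(\rho\|(\Pi_V\ten\id)\rho)=I_W-I_V$. The formula for $\kappa_c$ therefore follows from \eqref{eq:Paulidom} and the states $\rho_S$.

Let $S$ be a minimizer. It contains an isotropic subspace $S'$ with $\dim S'\ge\frac12\dim S$. Let $\omega$ be the normalized projection onto a joint eigenspace of the commuting operators $U_v$, $v\in S'$. This is a state of $A$ alone, and $I_V(\omega)=\dim(S'\cap V)\ln q$. Since $S'/(S'\cap V_j)$ embeds in $S/(S\cap V_j)$, testing on $\omega$ gives $\kappa_1\le2\kappa_c$.
\end{proof}

\subsection{Random walks on compact groups}
\begin{exam}[Tori]
Let $H_1,\dots,H_J$ be subtori which generate $\mathbb T^n$, and let $L=\sum_jc_j(\id-E_{H_j})$. Theorem \ref{thm:Lie} gives
\[2\al_c(L)=2\al_1(L)=\min_V\frac{\sum_jc_j\dim\big((\h_j+V)/V\big)}{n-\dim V},\]
where $V$ runs over the proper rational subspaces of $\mathbb R^n$. Take for instance $J\ge n$ circles with unit weights, such that any $n$ of their directions are linearly independent. The minimum is $J/n$, attained at $V=0$. The spectral gap is $J-n+1$.
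\end{exam}

\begin{exam}[Kac's walk and Pauli rotations]
Suppose that circle subgroups $H_1,\dots,H_J$ of a compact connected group $G$, with $J=\dim G$, have mutually orthogonal Lie algebras for some invariant inner product. Let $L=\id-\frac1J\sum_jE_{H_j}$. Lemma \ref{lem:heat} gives $2\al_c\ge1/J$. Lemmas \ref{lem:resolvent} and \ref{lem:tube}, with $K=\{e\}$, give $2\al_1\le1/J$.

Rotations in the coordinate planes give Kac's walk on $SO(n)$, for which
\[\al_c=\al_1=\frac1{n(n-1)} .\]
The circles $\{e^{i\theta P}\}$, with $P$ a non-identity Pauli string, give random Pauli rotations on $SU(2^n)$, for which
\[\al_c=\al_1=\frac1{2(4^n-1)} .\]
In contrast, Baer and Haah \cite{BH} proved that the spectral gap of the latter walk is bounded below independently of $n$.
\end{exam}

\begin{exam}[Collective rotations]
Let $S$ be a compact connected simple group and $G=S^n$. For $A\subset\{1,\dots,n\}$, let $H_A$ be the diagonal copy of $S$ in the coordinates of $A$, with weight $c_A$. A conjugate of $H_A$ rotates the sites in $A$ together, each in its own frame. The elements of $\cL(G)$ are the partial products, so
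\[\kappa=\min_{B\ne\emptyset}\frac1{|B|}\sum_{A:\,A\cap B\ne\emptyset}c_A .\]
For the edges of a $k$-regular graph with unit weights, $\kappa=k/2$, regardless of $n$, of $S$ and of the graph. In general these subgroups are neither normal nor a tight frame.
\end{exam}

\section{Final Discussion}
{\noindent\bf 1. General Markov semigroups.} The question \eqref{eq:question} of \cite{GJLL} remains open. Our method needs a lattice of conditional expectations which pairwise form commuting squares, since this is what makes the canonical chain nested. The upper bound for $\al_1$ needs densities of large entropy and finitely many subgroups. When the design is not finitely supported, we obtain the exact factorization constant but only the lower bound $2\al_c\ge\kappa$ for the generator.

\begin{prob}
Let $H_1,\dots,H_J$ be arbitrary subgroups of a finite group $G$. Is the best constant in $\kappa\,D(\rho\|E_G\rho)\le\sum_jc_jD(\rho\|E_{H_j}\rho)$ the same for matrix valued densities on $G$ as for scalar ones?
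\end{prob}

{\noindent\bf 2. Finite simple groups.} For a compact simple Lie group, Lemma \ref{lem:semistable} says that a random conjugate of $H$ removes on average at least the fraction $\dim H/\dim G$ of the relative entropy. The proof uses the heat flow, for which we have no substitute on finite groups.

\begin{prob}
Is there a universal constant $c>0$ such that
\[\frac1{|G|}\sum_{g\in G}D(\rho\|E_{H^g}\rho)\ge c\,\frac{\ln|H|}{\ln|G|}\,D(\rho\|E_G\rho)\]
for every finite simple group $G$, every subgroup $H$ and every action?
\end{prob}

\begin{thebibliography}{99}
\bibitem{AS} R.~G. Ahmed and G.~Smith, \emph{No cardinality bound for squashed entanglement}, arXiv:2609.14031.
\bibitem{BH} T.~Baer and J.~Haah, \emph{Random unitary circuits with constant spectral gap}, arXiv:2607.20919.
\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey, \emph{Correlation and Brascamp--Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011), 2177--2216.
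\bibitem{BG} S.~Beigi and A.~Gohari, \emph{On dimension bounds for auxiliary quantum systems}, IEEE Trans. Inform. Theory 60 (2014), 368--387.
\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao, \emph{The Brascamp--Lieb inequalities: finiteness, structure and extremals}, Geom. Funct. Anal. 17 (2008), 1343--1415.
\bibitem{BJ} J.~Bennett and E.~Jeong, \emph{Fourier duality in the Brascamp--Lieb inequalities}, Math. Proc. Cambridge Philos. Soc. 173 (2022), 387--409.
\bibitem{BCCRR} M.~Berta, M.~Christandl, R.~Colbeck, J.~M. Renes and R.~Renner, \emph{The uncertainty principle in the presence of quantum memory}, Nature Phys. 6 (2010), 659--662.
\bibitem{BSW} M.~Berta, D.~Sutter and M.~Walter, \emph{Quantum Brascamp--Lieb dualities}, arXiv:1909.02383.
\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin, \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}, Geom. Funct. Anal. 19 (2009), 373--405.
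\bibitem{CLL} E.~A. Carlen, E.~H. Lieb and M.~Loss, \emph{A sharp analog of Young's inequality on $S^N$ and related entropy inequalities}, J. Geom. Anal. 14 (2004), 487--520.
\bibitem{CDKSY} M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon and K.~Yelick, \emph{Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1}, arXiv:1308.0068.
\bibitem{DT} G.~De Palma and D.~Trevisan, \emph{The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems}, J. Math. Phys. 65 (2024).
\bibitem{Fuj} S.~Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. 5 (1980), 186--196.
\bibitem{GG} L.~Gao and J.~Guo, \emph{Tight entropy contraction beyond detailed balance}, arXiv:2609.24953.
\bibitem{GJL} L.~Gao, M.~Junge and N.~LaRacuente, \emph{Fisher information and logarithmic Sobolev inequality for matrix-valued functions}, Ann. Henri Poincar\'e 21 (2020), 3409--3478.
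\bibitem{GJLL} L.~Gao, M.~Junge, N.~LaRacuente and H.~Li, \emph{Relative entropy decay and complete positivity mixing time}, arXiv preprint, 2022.
\bibitem{GR} L.~Gao and C.~Rouz\'e, \emph{Complete entropic inequalities for quantum Markov chains}, Arch. Ration. Mech. Anal. 245 (2022), 183--238.
\bibitem{Gray} D.~R. Grayson, \emph{Reduction theory using semistability}, Comment. Math. Helv. 59 (1984), 600--634.
\bibitem{HN} G.~Harder and M.~S. Narasimhan, \emph{On the cohomology groups of moduli spaces of vector bundles on curves}, Math. Ann. 212 (1975), 215--248.
\bibitem{HR} C.~Hirche and D.~Reeb, \emph{Bounds on information combining with quantum side information}, arXiv:1706.09752.
\bibitem{Lieb} E.~H. Lieb, \emph{Convex trace functions and the Wigner--Yanase--Dyson conjecture}, Adv. Math. 11 (1973), 267--288.
\bibitem{Petz} D.~Petz, \emph{On certain properties of the relative entropy of states of operator algebras}, Math. Z. 206 (1991), 351--361.
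\bibitem{WCD} L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche and A.~Winter, \emph{Incompressible quantum information}, arXiv:2611.28361.
\end{thebibliography}
\end{document}
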